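# The Price of a Denoising Step: Mixture Size in Few-Step Discrete Flow Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-kernel flow maps replace a factorized denoising step by a mixture of $M$ factorized components, in the hope of using fewer steps. We ask how large $M$ must be for a $J$-step student to reproduce, up to fixed total-variation error, any factorized teacher that runs $T>J$ steps on the uniform grid. Denoisers are unrestricted and the student may choose its own reveal order, but revealed tokens never change. If the length $L$ and the vocabulary size $V$ exceed a fixed polynomial in $T\log V$, a latent held for the whole trajectory needs
$$\log M=(1-J/T)\,L\,\big[\log V\pm O(\log T+\log\log V)\big].$$
Redrawing the latent at each step and remembering all draws divides this cost by $J$. A Markov kernel, which redraws and forgets, behaves differently. For fixed $J$ and $L,V\to\infty$, saving a single step costs it $\log M=\big(\tfrac14+O(1/J)\big)(L/J)\log V$. This is within a constant factor of the cost of sampling an arbitrary distribution. Thus, at every depth, one more factorized step can be worth exponentially many components.

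## 1 Introduction

A masked diffusion step draws its tokens independently given the current state. Latent-Kernel Discrete Flow Maps (LKF; Ahmed et al. 2026) relax this with the kernel
$$\Psi(y'\mid y)=\sum_{k=1}^M w_k(y)\prod_{i=1}^L P_i(y'_i\mid y,k).\tag{1}$$
A sampler then has two sources of correlation, its steps and its components.

Ahmed et al. prove two limits on the second source. The first bounds the KL error of one transition from below by $\mathrm{TC}-(L-1)\log M$, where TC is its total correlation. This is vacuous once $M\ge V$. The second shows that one step needs exponentially many components to sample parity, which two factorized steps sample exactly. Both concern a single transition. A student with several steps can change the reveal order, abandon the teacher's intermediate distributions, and spread its work over time.

We ask **how many components it takes to remove steps from a sampler that already works**. The answer depends on whether the latent is *held* for the whole trajectory, as in the LKF decoder, *redrawn* at each step, as when (1) is iterated, or redrawn and *remembered*.

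We make three contributions, all for the worst case over uniform-grid teachers and without remasking.

1. We determine the number of held or remembered components up to a factor $\mathrm{poly}(T\log V)$ in the base of the exponential, for $L,V\ge\mathrm{poly}(T\log V)$. This extends the parity separation to every pair $J<T$, with error exponentially close to one.
2. For fixed $T,J$ and $L,V\to\infty$, we show that forgetting the latent costs nothing to leading order when $T\ge2J$. When $T=J+1$, it multiplies $\log M$ by $J/4+O(1)$.
3. We show that best-of-$M$ decoding still needs exponentially many components on the hard teacher, whatever the selector.

## 2 Related work

**Mixture kernels.** Di4C (Hayakawa et al. 2025) distills factorized teachers into mixture students and shows that unrestricted mixtures are universal. The exact mixture size of parity is due to Montúfar (2013), and Ahmed et al. (2026) give a version that tolerates error.

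**Rounds and shared randomness.** The closest work is Huang (2026). He shows that a uniform permutation of $[L]$ needs $(1+o(1))L\log(L/J)$ nats of shared randomness in $J=o(L)$ rounds of arbitrary product kernels. Our first lower bound follows the same principle: the latent must supply the entropy that private draws cannot. Permutations, however, need linearly many factorized steps, so they do not separate $J$ from $J+1$ for fixed $J$. His protocols also see their whole history, so they do not capture the per-step mixture size of a Markov kernel.

**Step lower bounds.** Wen et al. (2026) bound the depth of samplers that use conditional marginals, and Li, Jin and Wei (2026) separate randomized from deterministic schedules. Zhang et al. (2026) prove an $\Omega(\log L)$ bound for unrestricted predictors, on a target that $L+1$ components sample in one step. Round hierarchies are also known in the different setting of two-party randomness generation (Bafna et al. 2018).

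**Borrowed tools.** Decomposing sources into uniform ones and testing them with a random relation goes back to Chor and Goldreich (1988). Our Markov student uses soft covering (Wyner 1975; Han and Verdú 1993; Cuff 2013) and the discrete form of Markovian projection (Gyöngy 1986). We prove the versions that we need.

## 3 Preliminaries and background

**Setup.** A state is a string of length $L$ over $V$ tokens and a mask symbol. We write $x_S$ for the restriction of $x$ to the positions $S$, and TV for total variation. Logarithms are natural unless a base is shown.

**Students.** A *product step* keeps the revealed tokens and updates the masked positions independently. Each position has its own arbitrary law on the tokens and the mask. A $J$-step student starts from the all-mask state. At step $t$, it draws $k_t\in[M]$ and takes a product step, and its last step leaves no mask. There are three types.

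- **Held.** One latent $k_1=\dots=k_J$ is drawn at the start. The product step depends on $t$, the state and this latent.
- **Redrawn.** The law of $k_t$ depends on $t$ and the state. The product step depends on $t$, the state and $k_t$.
- **Remembered.** As for redrawn, but both may also depend on all earlier states and latents.

**Teachers.** At step $j$, a $T$-step teacher reveals each masked position $i$ independently with probability $1/(T-j+1)$. It draws the token from an arbitrary denoiser $p_{j,i}(\cdot\mid y)$. This is the MDLM sampler (Sahoo et al. 2024) on the uniform grid.

Equivalently, the reveal times $\tau_i$ are independent and uniform on $[T]$. We call $B_j=\{i:\tau_i=j\}$ the $j$-th *layer*, write $B_{<j}$, $B_{\le j}$ and $B_{>j}$ for unions of layers, and set
$$n=L/T.$$

**Mixture size.** Let $M_{\rm held}$, $M_{\rm red}$ and $M_{\rm rem}$ be the least $M$ for which the output law of every $T$-step teacher is within TV distance $\varepsilon$ of a $J$-step student of the given type.

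## 4 Method

Our hard teachers reject a small fraction of the possible values of each token. They lose almost no entropy, but a student can draw freely from only one layer per step.

### 4.1 Ingredients

Fix $0<\eta\le1/(16T^2)$ and a prime $q$. Put
$$d=\lceil4/\eta^3\rceil,\qquad\delta=\eta/(8d),\qquad s=\lceil32\delta^{-1}\log q\rceil,$$
and assume $q\ge s$ and $\eta^2L\ge3\log(6T)$.

Given $\Gamma\in\mathbb F_q^{L\times L}$ and $\tau\in[T]^L$, define linear forms in $u\in\mathbb F_q^L$ by
$$v_a^{(j)}=\sum_{i\in B_{<j}}\Gamma_{ai}u_i,\qquad v_a=v_a^{(\tau_a)}.$$
Let $r(S)$ be the rank of the forms $\{u_i,v_i:i\in S\}$.

**Lemma 1 (Ingredients).** *The following objects exist.*

*(i) A set $\mathcal H$ of triples $(a,b,c)$ of positions, with $a\ne b$ and at most $d$ triples for each $c$. For any disjoint $A,A'\subseteq[L]$ of size at least $3\eta L$, it contains at least $\eta L$ pairwise disjoint triples with $a,b\in A$ and $c\in A'$.*

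*(ii) A set $G\subseteq\mathbb F_q^2$ with at most $2\delta q$ pairs for each second coordinate. It has density at least $\delta/2$ in every rectangle $U\times U'$ with $|U|,|U'|\ge s$.*

*(iii) A matrix $\Gamma$ such that, for all $\tau,j,S$ and $F\subseteq B_j\setminus S$,*
$$r(S\cup F)-r(S)\ge|F|+\min\{|F|,\,|B_{<j}|-r(S)\}-|S\cap B_{>j}|-\eta L.$$

*Proof in Appendix A.1.*

### 4.2 Two hard teachers

The **checksum teacher** needs $V\ge Tq^2$. Its token at position $c$ is a triple $(\tau_c,u_c,v_c)$, consisting of a *label*, a *payload* and a *checksum*. When it reveals $c$ at step $j$, it writes the label $j$ and the checksum $v_c^{(j)}$. It draws $u_c$ uniformly among the values that satisfy, for every $(a,b,c)\in\mathcal H$,
$$(u_a+u_c,\ u_b)\notin G\quad\text{if }a,b\in B_{<j},\tag{2}$$
$$(v_a^{(j)}+u_c,\ v_b^{(j)})\notin G.\tag{3}$$
Apart from $u_c$, these conditions involve only the current state, so the step is factorized.

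The **plain teacher** omits the checksum and condition (3), and needs only $V\ge Tq$.

At most $4d\delta q=\eta q/2$ payloads are excluded at each position. Both output laws therefore satisfy
$$P(x\mid\tau)\le e^{\eta L}q^{-L}.\tag{4}$$

## 5 Theoretical analysis

The first result says that the latent must carry essentially all the tokens of the $T-J$ removed steps.

**Theorem 1 (Held and remembered latents).** *There is an absolute constant $C$ with the following property. Let $1\le J<T$, $V\ge3$ and $K=(T\log V)^C$, and assume $L,V\ge K$.*

*(a) Some $T$-step teacher has an output law $P$ for which*
$$1-\mathrm{TV}(P,Q)\le e^{-L/K}+R\,(K/V)^{(T-J)n}$$
*whenever $Q$ is the output law of a $J$-step student, of any type, with at most $R$ possible latent sequences.*

*(b) Every $T$-step teacher is within TV distance $e^{-L/K}$ of a held $J$-step student if $M\ge(KV)^{(T-J)n}$, and of a remembered one if $M^J\ge(KV)^{(T-J)n}$.*

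*Consequently, if $\min\{\varepsilon,1-\varepsilon\}\ge2e^{-L/K}$, then both $\log M_{\rm held}$ and $J\log M_{\rm rem}$ equal*
$$(1-J/T)\,L\,\big[\log V\pm O(\log K)\big].$$

*Proof in Appendix A.3.*

**Corollary 1 (Best-of-$M$).** *For the teacher in Theorem 1(a), run one $J$-step rollout for each of $M$ held components and return one of them by any rule. The resulting law $Q$ satisfies*
$$1-\mathrm{TV}(P,Q)\le M\big[e^{-L/K}+(K/V)^{(T-J)n}\big].$$

*Proof.* If $Q_k$ is the law of rollout $k$, then $Q\le\sum_kQ_k$. Hence $\min\{P,Q\}\le\sum_k\min\{P,Q_k\}$. Sum over strings and apply Theorem 1(a) with $R=1$. ∎

**The cost of forgetting.** A remembered student collects randomness over all $J$ steps and spends it at once. The next result measures how far a Markov kernel can imitate this.

**Theorem 2 (Redrawn latents).** *Fix $1\le J<T$ and $\varepsilon\in(0,1)$, and put $\rho=T/J$. As $L,V\to\infty$ at any relative rate,*
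$$\max\{\tfrac14,\ \rho-1\}-o(1)\ \le\ \frac{\log_VM_{\rm red}}{n}\ \le\ \varphi(\rho)+o(1),$$
*where $\varphi(\rho)=\rho^2/4$ for $\rho\le2$ and $\varphi(\rho)=\rho-1$ for $\rho\ge2$.*

*Proof in Appendices A.4 and A.5.*

The two bounds coincide for $\rho\ge2$, and both tend to $1/4$ as $\rho\downarrow1$. The table shows the leading value of $\log_VM/n$ where both theorems apply.

| Latent | $T=J+1$ | $T\ge2J$ |
|---|---|---|
| Held | $1$ | $T-J$ |
| Redrawn | between $\frac14$ and $\frac14(1+1/J)^2$ | $T/J-1$ |
| Remembered | $1/J$ | $T/J-1$ |

Any distribution has an exact redrawn student with $V^{\lceil L/J\rceil}$ components, since the latent can name the next block of tokens. Teachers with $J+1$ steps are therefore already as hard as arbitrary distributions, up to a constant factor in the exponent.

**Why one quarter.** The following intuition guides the proofs. Suppose that a fraction $\alpha$ of each token is determined by earlier layers, and measure entropy in units of $\log V$. A student that has fallen behind must take this fraction from its latent. With $\log_VM=\beta n$, it reveals about $\beta n/\alpha$ units per step, while the teacher adds $(1-\alpha)n$. It catches up only if $\beta>\alpha(1-\alpha)$, and the worst case is $\alpha=1/2$.

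**Limitations.** For $J<T<2J$, the bounds of Theorem 2 differ by a factor of at most $25/16$, and we have not closed this gap. The hard teachers come from the probabilistic method, and $C$ is not optimized, so we make no numerical claim about text. The students in the upper bounds need not be efficient, and their reveal probabilities depend on the component, as (1) allows. Remasking is outside the model.

## 6 Conclusion

For sufficiently large vocabularies, the exponential gap between components and steps that parity exhibits at one step persists at every depth. A held latent must carry the removed steps almost verbatim. A Markov latent must carry about a quarter of a teacher step in a single draw, however many steps it has available.

## References

- Ahmed, M.; Fan, Y.-T.; Venkateswara, H.; Patterson, M. 2026. Latent-kernel discrete flow maps for few-step generation. arXiv:2607.27529.
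- Bafna, M.; Ghazi, B.; Golowich, N.; Sudan, M. 2018. Communication-rounds tradeoffs for common randomness and secret key generation. arXiv:1808.08907.
- Chor, B.; Goldreich, O. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.
- Cuff, P. 2013. Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59.
- Gyöngy, I. 1986. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Relat. Fields* 71.
- Han, T. S.; Verdú, S. 1993. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Hayakawa, S.; et al. 2025. Distillation of discrete diffusion through dimensional correlations. *ICML*. arXiv:2410.08709.
- Huang, H. 2026. Shared randomness and parallel rounds in permutation sampling. arXiv:2611.01028.
- Li, D.; Jin, B.; Wei, X. 2026. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335.
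- Montúfar, G. 2013. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika* 49. arXiv:1008.0204.
- Sahoo, S. S.; et al. 2024. Simple and effective masked diffusion language models. *NeurIPS*.
- Wen, C.; Liang, W.; Lu, J.; Lin, Z. 2026. Serial depth of adaptive parallel sampling. arXiv:2608.25505.
- Wyner, A. D. 1975. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
- Zhang, J.; et al. 2026. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053.

## Appendix A Proofs

### A.1 Proof of Lemma 1 (ingredients)

**(i)** For each $c$, choose $d$ independent uniform pairs $(a,b)$ with $a\ne b$. Let $A,A'$ be disjoint sets of size at least $\eta L\ge2$. A pair lies in $A$ with probability at least $\eta^2/2$. The probability that no triple has $a,b\in A$ and $c\in A'$ is therefore at most $e^{-d\eta^3L/2}\le e^{-2L}$.

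There are at most $3^L$ choices of $(A,A')$, so some $\mathcal H$ has a triple for all of them. Starting from sets of size $3\eta L$, remove such triples greedily to obtain at least $\eta L$ disjoint ones.

**(ii)** Include each pair independently with probability $\delta$. By Chernoff's bounds, a given second coordinate has too many pairs with probability at most $e^{-\delta q/3}\le q^{-10}$. A given $s\times s$ rectangle is too sparse with probability at most $e^{-\delta s^2/8}\le q^{-4s}$. Take a union bound over $q$ coordinates and at most $q^{2s}$ rectangles. Larger rectangles follow by averaging.

**(iii)** Choose $\Gamma$ uniformly and fix $\tau,j,S,F$. Let $E$ be the span of the forms of $S$ and of $\{u_i:i\in F\}$. Among the forms of $S$, only the checksums in $S\cap B_{>j}$ can involve $u_F$. Hence
$$r(S)+|F|-|S\cap B_{>j}|\le\dim E\le r(S)+|F|.$$
Let $U=\mathrm{span}\{u_i:i\in B_{<j}\}$ and $W=(U+E)/E$. Since $\dim(U+E)\ge|B_{<j}|+|F|$, we have $\dim W\ge|B_{<j}|-r(S)$.

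Given the rows of $\Gamma$ indexed by $S$, the forms $v_c$ with $c\in F$ have independent uniform images in $W$. Take $m=\min\{|F|,\dim W\}$ of them and put $z=\lceil\eta L\rceil$. If their rank is at most $m-z$, then some $z$ of them lie in the span of the others, which has codimension at least $z$. This has probability at most $2^Lq^{-z^2}$. Otherwise $r(S\cup F)\ge\dim E+m-\eta L$, which gives the claim.

The union bound over $\tau,j,S,F$ is at most $T(6T)^L2^{-\eta^2L^2}<1$. ∎

### A.2 One layer per step

Fix either hard teacher, with output law $P$, and any student. Call a string *legal* if it lies in the support of $P$.

Every law on $\mathbb F_q$ is a mixture, over $m$, of the uniform laws on its $m$ most likely values, with ties broken in a fixed way. We can therefore sample it by first drawing a list length $m$ and then a value. The draw is *wide* if $m\ge s$ and *narrow* otherwise.

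We realize each product step of the student as follows. Each masked position first draws its status, which is the mask, a symbol that the teacher does not use, or a label. Given a label, it draws the checksum and then the payload from their conditional laws, each in the two stages above. Positions remain independent, and the student's law is unchanged.

A step is *risky* if one of the following holds for some label $j$.

- **(R1)** It reveals at least $7\eta L$ tokens with label $j$ and a wide checksum.
- **(R2)** It reveals at least $3\eta L$ tokens with label $j$ and a wide payload, and at least $3\eta L$ tokens with larger labels are visible afterwards.

For the plain teacher, only (R2) applies.

**Lemma 2.** *The probability that some step is risky and the output is legal is at most $2Je^{-\delta\eta L/2}$.*

*Proof.* Fix a step, and condition on the past and the current latent.

For (R1), also condition on the statuses and the checksum list lengths, which determine the event. Split the tokens in question into two sets of size at least $3\eta L$, and take the disjoint triples of Lemma 1(i). Condition on the token at each of their positions $c$. The pairs $(v_a+u_c,v_b)$ are now independent and uniform on rectangles with sides at least $s$. By (3), a legal output requires all of them to avoid $G$. By Lemma 1(ii), this has probability at most $(1-\delta/2)^{\eta L}$.

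For (R2), condition on everything in the step except the final draws of the payloads. Take disjoint triples with $a,b$ among the wide payloads of label $j$ and $c$ among the visible tokens of larger label. Condition on each $u_c$, and apply the same argument with (2).

Sum over the two cases and the $J$ steps. ∎

Call a run *safe* if no step is risky. By (R2), step $t$ of a safe run has at most one label $j_t$ with $3\eta L$ or more wide payloads. Let $F_t$ be the positions of these payloads, with $F_t=\varnothing$ if there is no such label. Call every other wide draw *stray*. If $S_t$ is the set of positions visible after step $t$, then:

- each step has at most $10T\eta L$ stray draws;
- $|S_t\cap B_{>j_t}|<3\eta L$ whenever $F_t\ne\varnothing$, where the layers are defined by the output labels.

Call $\tau$ *balanced* if every layer has size within $\eta L$ of $n$. By Hoeffding's inequality, the teacher's labels are unbalanced with probability at most $2Te^{-2\eta^2L}$.

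Let $\mathcal A_\tau$ be the set of legal strings with labels $\tau$ that some safe run outputs. In $1-\mathrm{TV}(P,Q)=\sum_x\min\{P(x),Q(x)\}$, bound a term by $P(x)$ if $x$ is unbalanced or lies in some $\mathcal A_\tau$. Bound the other legal terms by $Q(x)$. Lemma 2 and (4) give
$$1-\mathrm{TV}(P,Q)\le2Te^{-2\eta^2L}+2Je^{-\delta\eta L/2}+e^{\eta L}\max_{\tau\text{ balanced}}\frac{|\mathcal A_\tau|}{q^L}.\tag{5}$$

### A.3 Proof of Theorem 1 (held and remembered latents)

**Lower bound.** Use the plain teacher with a prime $q\in[V/(4T),V/T]$, and fix a balanced $\tau$. Consider a safe run with output in $\mathcal A_\tau$. Put $N=[L]\setminus\bigcup_tF_t$ and $m=|N|$.

If the $j_t$ take $\lambda\le J$ distinct values, then $N$ contains $T-\lambda$ whole layers. Thus
$$m\ge(T-\lambda)(n-\eta L)\ge m_0:=(T-J)(n-\eta L)\ge n/2.$$
At most $J-\lambda$ labels occur more than once among the $j_t$. Their layers contain at most $(J-\lambda)(n+\eta L)\le2m$ positions.

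For a given $m$, describe the run by the following data.

1. The latent sequence and the labels $j_t$, with at most $R(T+1)^J$ choices.
2. The set $N$, with $\binom Lm\le(2eT)^m$ choices.
3. The reveal times of the positions in $N$ or in a repeated layer, with at most $T^{3m}$ choices. Every other reveal time is determined by the label.
4. The stray positions within $N$, with at most $2^m$ choices.
5. The values of the wide payloads, with at most $q^{L-m+10T^2\eta L}$ choices.
6. The place of each narrow payload in its list of most likely values, with at most $s^m$ choices.

These data determine the output. Inductively, the earlier states and the latents determine the law of the next product step, and hence its lists. With $\theta=4eT^4s/q\le1/2$, summing over $m\ge m_0$ gives
$$q^{-L}|\mathcal A_\tau|\le2R(T+1)^Jq^{10T^2\eta L}\,\theta^{m_0}.\tag{6}$$

Now take $\eta=1/(10T^3\log V)$. Then $1/\eta$, $d$, $1/\delta$ and $s$ are bounded by fixed powers of $T\log V$. For large $C$, the assumption $L,V\ge K$ ensures the conditions of Section 4.1 and $\theta\le1/2$. It also makes the first two terms of (5) sum to at most $e^{-L/K}$.

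Since $\theta\ge1/V$, each of the four factors
$$e^{\eta L},\qquad2(T+1)^J,\qquad q^{10T^2\eta L},\qquad\theta^{-(T-J)\eta L}$$
is at most $e^n$. The last term of (5) is therefore at most $R(e^4\theta)^{(T-J)n}$. Finally, $e^4\theta\le K/V$, which proves (a).

**Upper bound.** The student copies the teacher for $J-1$ steps and reaches a state $y$. In its last step, a uniform index in $[R]$ selects the teacher's state $y'$ after step $T-1$. The student writes the tokens of $y'$ and draws the rest from $p_{T,i}(\cdot\mid y')$. Given the index, this is a product step.

If $\tau$ is balanced, then $y'$ adds at most $m_1=(T-J)(n+\eta L)\le L$ tokens to $y$. The number of such states is at most
$$(eLV/m_1)^{m_1}\le(e^2TV)^{(T-J)n}.$$
Assign $\lfloor R\Pr(y'\mid y)\rfloor$ indices to each of them, and assign the remaining indices to $y'=y$. The total error is at most
$$2Te^{-2\eta^2L}+(e^2TV)^{(T-J)n}/R.$$
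This is at most $e^{-L/K}$ when $R\ge(KV)^{(T-J)n}$. A held latent provides the index with $R=M$, and $J$ independent remembered latents provide it with $R=M^J$. This proves (b).

For the final statement, (a) forces $R\ge e^{-L/K}(V/K)^{(T-J)n}$, and $L/K\le n$. Combine this with (b). ∎

### A.4 Proof of Theorem 2 (lower bound)

Fix $\eta$ and let $L,V\to\infty$. Then $\log s=o(\log q)$, and the first two terms of (5) vanish. For the plain teacher, (6) with $R=M^J$ gives
$$J\log_VM\ge(T-J)n-O(T^2\eta L)-o(L).$$
Letting $\eta\to0$ proves the bound $\rho-1$.

For the bound $1/4$, use the checksum teacher with $\log q=(\tfrac12-o(1))\log V$. Fix a balanced $\tau$.

**Lemma 3 (An expensive step).** *Every safe run with output in $\mathcal A_\tau$ has a step with*
$$r(S_t)-r(S_{t-1})-|F_t|\ge n/2-4\eta L.\tag{7}$$

*Proof.* Suppose that no step satisfies (7). We show by induction that $r(S_t)\le t(n+7\eta L)$. There are three cases.

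If $|F_t|\le n/2$, the rank grows by at most $n$.

If $|F_t|>n/2$ and $j_t\le t$, fewer than $3\eta L$ positions of $S_t$ lie outside $B_{\le t}$. The forms of the other positions involve only payloads in $B_{\le t}$. Hence $r(S_t)\le t(n+\eta L)+6\eta L$.

If $|F_t|>n/2$ and $j_t>t$, the induction hypothesis gives
$$|B_{<j_t}|-r(S_{t-1})\ge t(n-\eta L)-(t-1)(n+7\eta L)\ge n-8T\eta L\ge n/2.$$
Lemma 1(iii), with $|S_{t-1}\cap B_{>j_t}|<3\eta L$, now yields (7). So this case does not occur.

At the end, $L=r(S_J)\le J(n+7\eta L)<Tn=L$, a contradiction. ∎

We count the outputs by describing only the expensive step.

1. There are at most $J4^L$ choices of $(t,S_{t-1},S_t,F_t)$ that satisfy (7).
2. The state before the step is a restriction of a legal string with labels $\tau$, so it takes at most $q^{r(S_{t-1})}$ values.
3. There are $M$ values of $k_t$. Because the student is redrawn, the state and $k_t$ determine the product step.
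4. Marking the wide draws takes at most $4^L$ choices. Specifying the narrow draws by their places in their lists, checksum first, takes at most $s^{2L}$.
5. The wide values take at most $q^{|F_t|+10T\eta L}$ choices.
6. The resulting state is consistent with at most $q^{L-r(S_t)}$ payload vectors.

Multiplying and using (7),
$$q^{-L}|\mathcal A_\tau|\le JM(16s^2)^L\,q^{-n/2+14T\eta L}.$$
By (5), error at most $\varepsilon$ requires $\log_qM\ge n/2-14T\eta L-o(L)$. Thus
$$\log_VM/n\ge\tfrac14-7T^2\eta-o(1).$$
Let $\eta\to0$. ∎

### A.5 Proof of Theorem 2 (upper bound)

We use the following standard form of soft covering.

**Lemma 4.** *Let $Z$ be random, let $Y\sim\mu_Z$ given $Z$, and let $\mu$ be the law of $Y$. Suppose that $\Pr[\mu_Z(Y)>\Lambda\nu(Y)]\le p$ for some law $\nu$. Then there are $z_1,\dots,z_M$ with*
$$\mathrm{TV}\Big(\mu,\ \frac1M\sum_k\mu_{z_k}\Big)\le p+\tfrac12\sqrt{\Lambda/M}.$$

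*Proof.* Draw the $z_k$ as independent copies of $Z$, and put $f_z(y)=\mu_z(y)\mathbf 1\{\mu_z(y)\le\Lambda\nu(y)\}$. Then $\operatorname{Var}f_Z(y)\le\Lambda\nu(y)\mu(y)$. The expected $\ell_1$ deviation of $\frac1M\sum_kf_{z_k}$ from its mean is therefore at most
$$\sum_y\sqrt{\Lambda\nu(y)\mu(y)/M}\le\sqrt{\Lambda/M}.$$
The truncated parts contribute at most $2p$ in expectation. ∎

Take any sequence of teachers with $L,V\to\infty$. In the rest of the proof, $o(L)$ denotes a quantity whose ratio to $L$ tends to zero in probability. Fix $\beta>\varphi(\rho)$ and put
$$g=\beta-(1-\sqrt\beta)_+^2.$$
This increases strictly with $\beta$ and equals $\rho-1$ at $\beta=\varphi(\rho)$. Hence $\rho-1<g\le\beta$.

We first reveal a teacher sample $X$ in $J$ stages, and then convert the stages into Markov kernels.

**Code lengths.** For $i\in B_j$, let $\sigma_i$ be minus the base-$V$ logarithm of the probability that the teacher's denoiser gave to $X_i$. Write $\sigma(A)=\sum_{i\in A}\sigma_i$ and
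$$h_i=\mathbb E[\sigma_i\mid\tau,X_{B_{<j}}]\in[0,1].$$
Let $P_\tau$ be the law of $X$ given $\tau$. Obtain $\tilde P_\tau$ from it by replacing each token independently, with probability $1/2$, by a uniform token. Put $\ell(S)=-\log_V\tilde P_\tau(X_S)$ and $\xi=\log_V2$. We need three facts.

**(F1)** Adding one position increases $\ell$ by an amount in $[0,1+\xi]$, because every conditional token probability under $\tilde P_\tau$ is at least $1/(2V)$. In particular, changing one token changes $\ell(S)$ by at most $2$.

**(F2)** $\ell(B_{\le j})=\sigma(B_{\le j})+o(L)$. Indeed, $P_\tau(X_{B_{\le j}})=V^{-\sigma(B_{\le j})}$. The ratio $\tilde P_\tau/P_\tau$ at $X_{B_{\le j}}$ is at least $2^{-L}$ and has mean at most one, so Markov's inequality applies.

**(F3)** Suppose that $S\subseteq B_{\le j}$ and $A\subseteq B_j$ are determined by $(\tau,X_{B_{<j}})$. Then $\ell(S)$ and $\sigma(A)$ are within $o(L)$ of their conditional means, because both have conditional variance $O(L)$. To see this, recall that the tokens in $B_j$ are conditionally independent. For $\ell$, use (F1) and the Efron–Stein inequality. For $\sigma$, use the conditional tail bound $\Pr[\sigma_i>1+z]\le V^{-z}$.

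**The reveal process.** Start with $S_0=\varnothing$. At stage $t$, put
$$j=T-J+t,\qquad Z_t=(\tau,X_{B_{<j}}).$$
List the positions of $B_j$ in decreasing order of $h_i$, followed by those of $B_{<j}\setminus S_{t-1}$. Give a prefix $A$ of this list the cost
$$\Delta(A)=\ell(S_{t-1}\cup A)-\ell(S_{t-1})-\sigma(A\cap B_j).$$
Let $A_t$ be the longest prefix with $\mathbb E[\Delta(A_t)\mid Z_t]\le\beta n$, and set $S_t=S_{t-1}\cup A_t$. By induction, $S_t\subseteq B_{\le j}$ is determined by $Z_t$.

**The process finishes.** Define the backlog $D_t=\sigma(B_{\le T-J+t})-\ell(S_t)$. Every layer has size $n+o(L)$, so (F1) and (F2) give $D_0\le(T-J)n+o(L)$. By definition,
$$D_t=D_{t-1}-\Delta(A_t)+\sigma(B_j\setminus A_t).\tag{8}$$

If $A_t$ is the whole list, then $D_t=o(L)$ by (F2). Otherwise, maximality and (F1) give $\mathbb E[\Delta(A_t)\mid Z_t]\ge\beta n-2$.

In this second case we also bound the last term of (8). It is zero unless $A_t\subsetneq B_j$. If $A_t\subsetneq B_j$, let $f=|A_t|$ and let $h$ be the largest $h_i$ in $B_j\setminus A_t$. The ordering and (F1) give
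$$\beta n-2\le f(1+\xi-h),\qquad\mathbb E[\sigma(B_j\setminus A_t)\mid Z_t]\le(|B_j|-f)h.$$
By Cauchy–Schwarz,
$$\sqrt{f(1-h)}+\sqrt{(|B_j|-f)h}\le\sqrt{|B_j|}.$$
With (F3), this yields $\sigma(B_j\setminus A_t)\le(1-\sqrt\beta)_+^2\,n+o(L)$.

In all cases, therefore,
$$D_t\le\max\{0,\ D_{t-1}-gn\}+o(L).$$
It follows that $D_{J-1}\le\max\{0,\ T-J-(J-1)g\}\,n+o(L)$. Since $Jg>T-J$, the coefficient of $n$ is strictly less than $g\le\beta$.

By (F2), the whole list at stage $J$ has cost $D_{J-1}+o(L)$. By (F3), its conditional mean is below $\beta n$ with probability tending to one. Thus $\Pr[S_J=[L]]\to1$.

**Conversion to Markov kernels.** Let $Y_t$ be $X$ with the positions outside $S_t$ masked. Given $Z_t$, the state $Y_{t-1}$ is fixed. The law $\mu_{Z_t}$ of $Y_t$ is a product step from it, with
$$\mu_{Z_t}(Y_t)=V^{-\sigma(A_t\cap B_j)}.$$

Define a reference kernel $\nu(\cdot\mid y)$ as follows. Choose a uniform $\tau'\in[T]^L$ and a uniform superset of the visible positions of $y$. Then fill the new positions from $\tilde P_{\tau'}$ conditioned on the visible tokens. Keeping only the term with $\tau'=\tau$ and superset $S_t$, we obtain
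$$\frac{\mu_{Z_t}(Y_t)}{\nu(Y_t\mid Y_{t-1})}\le(2T)^LV^{\Delta(A_t)}\le V^{\beta n+o(L)}.$$

Fix $\beta<\beta'<\beta''$. Apply Lemma 4 conditionally on each value $y$ of $Y_{t-1}$, with $\Lambda=V^{\beta'n}$ and $M=\lceil V^{\beta''n}\rceil$. This gives a kernel $\Psi_t$ of the form (1) with
$$\mathbb E\,\mathrm{TV}\big(\Psi_t(\cdot\mid Y_{t-1}),\ \mathrm{Law}(Y_t\mid Y_{t-1})\big)=o(1).$$
On states of probability zero, define $\Psi_t$ arbitrarily.

Let $Q_t$ be the law obtained by running $\Psi_1,\dots,\Psi_t$ from the all-mask state. The triangle inequality and data processing give
$$\mathrm{TV}(Q_t,\mathrm{Law}(Y_t))\le\mathrm{TV}(Q_{t-1},\mathrm{Law}(Y_{t-1}))+o(1).$$
In the last step, replace any remaining mask by a fixed token, which preserves the product form. Since $Y_J=X$ with probability tending to one, this redrawn student has error $o(1)$. As $\beta''$ can be arbitrarily close to $\varphi(\rho)$, the upper bound follows. ∎
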